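\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Min}{\textnormal{Min}}
\newcommand{\Max}{\textnormal{Max}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Solving Past-Discounted Games Exactly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the past-discounted games of Dohmen and Trivedi, the payoff is the limit inferior of a running sum whose older terms fade by a factor $\gamma\in[0,1)$ per step.
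Their window construction approximates such a game by a liminf game on an exponentially larger arena.
We prove that, on every finite concurrent stochastic arena, the values are exactly those of a liminf game on the same arena with new weights.
The maximizer has $\eps$-optimal stationary strategies.
For rational data, the values are algebraic and the threshold problem is in $\exists\R$.
On turn-based arenas both players have optimal stationary strategies, mixed for the minimizer, which corrects a claim of Dohmen and Trivedi.
The turn-based threshold problem is NP-complete for every fixed rational $\gamma\in(0,1)$.
Finally, as $\gamma$ tends to $1$, the normalized values of a concurrent game converge to the values for the lower Banach limit of the weights. The rate is linear in $1-\gamma$, and we find the optimal constant.
\end{abstract}

\section{Introduction}

An evaluator with \emph{fading memory} can summarize a stream of rewards $w_0,w_1,\ldots$ by a single score, updated by the rule $z_{n+1}=\gamma z_n+w_n$.
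An agent who wants to remain in good standing then cares about the lowest level that this score keeps returning to.
Dohmen and Trivedi~\cite{DT} made this the payoff of a zero-sum stochastic game between two players, Min and Max:
\begin{equation*}
P_\gamma=\liminf_{n\to\infty}\sum_{k=0}^n\gamma^{n-k}w_k. \tag{Past-Discounted Payoff}
\end{equation*}
The case $\gamma=0$ is the classical liminf payoff.
For $\gamma>0$ the score can take infinitely many values, even on a finite arena.

\paragraph{Windows and Memory.}
The discounted and averaged versions of the score are reduced in~\cite{DT} to classical payoffs, but $P_\gamma$ itself is only approximated there.
Theorem~4 of~\cite{DT} states that stationary determinacy fails and that optimal play may need unbounded memory.
Theorem~5 of~\cite{DT} truncates the sum to a window of length $\ell$ and reduces the truncated game to a liminf game of size exponential in $\ell$.
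Combined with results on liminf games~\cite{Secchi,ACIT}, this gives approximations of the value and $\eps$-optimal strategies for Max whose memory grows as $\eps$ shrinks.
It does not decide whether the value reaches a given threshold, and we know of no earlier procedure that does.
We show that the window can be dispensed with: one number per state carries all the information about the past that the value depends on.

\paragraph{Relabelling an Arena (Example).}
Take the arena used for Theorem~4 of~\cite{DT}.
Min controls two states, with an edge $s_0\to s_1$ of weight $4$, an edge $s_1\to s_0$ of weight $-2$, and a loop at $s_1$ of weight $-1$.
Let $\gamma=\frac12$, and put $e(s_0)=-3$ and $e(s_1)=-2$.
Every edge $s\to s'$ of weight $w$ satisfies $e(s')\le\gamma e(s)+w$.
Hence the score at $s$ is asymptotically at least $e(s)$, and $P_\gamma\ge-3$.

The two positional strategies yield only $0$ and $-2$.
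If Min tosses a fair coin at $s_1$, however, she almost surely takes arbitrarily long runs of loops, each followed by the edge to $s_0$, and obtains $P_\gamma=-3$.
So a stationary strategy is optimal, and the value equals that of the liminf game with labels $e$.

\medskip\noindent
\textbf{Contributions.} All arenas are finite, and the algorithmic statements assume rational data.
\begin{description}
\item[Exact Reduction.]
Every concurrent past-discounted game has the same values as a liminf game on the same arena.
The new weights come from an explicit finite family, and Max has $\eps$-optimal stationary strategies (Theorem~\ref{thm:main}).
This is our main result.
\item[Stationary Determinacy.]
On turn-based stochastic arenas, Max has an optimal positional strategy and Min has an optimal mixed stationary strategy (Theorem~\ref{thm:turn}).
\item[Complexity.]
The threshold problem is in $\exists\R$ on concurrent arenas.
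On turn-based arenas it is NP-complete for every fixed rational $\gamma\in(0,1)$, so the new weights cannot be found in polynomial time unless $\mathrm{PTIME}=\mathrm{NP}$.
We also classify the one-player cases (Theorem~\ref{thm:complexity}).
\item[Tauberian Theorem.]
We identify the limit of $(1-\gamma)\Val(P_\gamma,s)$ as $\gamma\uparrow1$ and give the optimal linear bound on the error (Theorem~\ref{thm:tauber}).
For weights in $[0,1]$, this normalized value can be approximated within $\eps$ in time polynomial in $1/\eps$ and the input size, with $\gamma$ in binary (Corollary~\ref{cor:approx}).
\end{description}

\section{Preliminaries}

We use the model of~\cite{DT}.
A \emph{stochastic game arena} (SGA) $G=(S,A_\Min,A_\Max,w,p)$ has a finite set $S$ of states and finite nonempty action sets $A_\Min(s)$ and $A_\Max(s)$ at each state.
A \emph{move} is a triple $(s,a,b)$ with $a\in A_\Min(s)$ and $b\in A_\Max(s)$.
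It has a real weight $w(s,a,b)$ and a distribution $p(\cdot\mid s,a,b)$ on $S$, whose support is its set of \emph{successors}.
The arena is \emph{deterministic} if every move has one successor.
It is \emph{turn-based} if $S$ splits into \emph{Min states}, where Max has one action, and \emph{Max states}, where Min has one action.
It is a \emph{one-player} arena, controlled by a given player, if the other player has one action everywhere.

At step $n$ the players, who see all earlier states and actions, choose $a_n$ and $b_n$ independently at the state $s_n$.
We write $w_n=w(s_n,a_n,b_n)$.
A strategy is \emph{stationary} if its distribution on actions depends only on the current state, and \emph{positional} if it is also pure.
A bounded measurable payoff $f$ is \emph{determined} if, for every $s$,
\[
\sup_\chi\inf_\nu\E_s^{\nu,\chi}(f)=\inf_\nu\sup_\chi\E_s^{\nu,\chi}(f),
\]
where $\nu$ ranges over strategies of Min and $\chi$ over strategies of Max.
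The common number is $\Val(f,s)$.
A strategy is \emph{$\eps$-optimal} if it guarantees the value up to $\eps$ from every state, and \emph{optimal} if this holds with $\eps=0$.
The \emph{threshold problem} asks whether $\Val(f,s)\ge t$.
The class $\exists\R$ consists of the problems that reduce in polynomial time to the existential theory of the reals. It is contained in PSPACE~\cite{Canny}.

For $X:S\to\R$ and $\beta\in\dist(A_\Max(s))$, put
\[
X(s,a,b)=\sum_{s'}p(s'\mid s,a,b)X(s'),\qquad X(s,a,\beta)=\sum_b\beta(b)X(s,a,b).
\]
Inequalities between functions are pointwise.
A \emph{liminf game} is an SGA with the payoff $\liminf_n w_n$.
We need the following known results.
It does not matter whether weights sit on states or on moves, since a state can record the preceding move.

\begin{theorem}[Liminf Games]\label{thm:known}
\leavevmode
\begin{enumerate}
\item Liminf games are determined~\cite{MS}.
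\item On one-player arenas with rational data, their values are rational and computable in polynomial time~\cite{CH}.
\item On concurrent arenas with rational data, their values can be computed within $2^{-k}$ in time polynomial in $k$ and the input size~\cite[Theorem~6.1]{ACIT}.
\end{enumerate}
\end{theorem}

\section{Concurrent Past-Discounted Games}\label{sec:concurrent}

\begin{definition}[Past-Discounted Payoff]
Let $\gamma\in[0,1)$ and $z_0\in\R$.
The \emph{scores} of a play are given by $z_{n+1}=\gamma z_n+w_n$, and its payoff is $P_\gamma=\liminf_n z_n$.
\end{definition}

Since $z_{n+1}=\gamma^{n+1}z_0+\sum_{k\le n}\gamma^{n-k}w_k$, the payoff depends neither on $z_0$ nor on any finite prefix of the play.
Put
\[
\bot=\frac{\min w}{1-\gamma},\qquad \top=\frac{\max w}{1-\gamma},\qquad I=[\bot,\top].
\]
Every update maps $I$ into itself, and we take $z_0\in I$ unless stated otherwise.

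\begin{definition}[Potentials]
A \emph{potential} is a function $e:S\to I$.
A move $(s,a,b)$ \emph{respects} $e$ if $e(s')\le\gamma e(s)+w(s,a,b)$ for each of its successors $s'$.
Let $w_e(s,a,b)=e(s)$ if the move respects $e$, and $w_e(s,a,b)=\bot$ otherwise.
The liminf payoff for these weights is
\begin{equation*}
L_e=\liminf_{n\to\infty}w_e(s_n,a_n,b_n).\tag{Relabelled Payoff}
\end{equation*}
\end{definition}

\begin{proposition}\label{prop:potential}
\leavevmode
\begin{enumerate}
\item For every potential $e$, we have $L_e\le P_\gamma$ on every play.
\item For every set $T$ of moves, there is a greatest potential $e_T$ respected by all moves in $T$.
For rational data, it is rational and computable from $T$ in polynomial time.
\end{enumerate}
\end{proposition}
\begin{proof}
If infinitely many moves of a play fail to respect $e$, then $L_e=\bot\le P_\gamma$.
Otherwise $z_{n+1}-e(s_{n+1})\ge\gamma(z_n-e(s_n))$ for all large $n$.
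Then $\liminf_n(z_n-e(s_n))\ge0$, and so $P_\gamma\ge\liminf_n e(s_n)=L_e$.

For the second part, define
\begin{equation}\label{eq:gamma}
(\Gamma e)(s')=\min\Big(\{\top\}\cup\{\gamma e(s)+w(s,a,b):(s,a,b)\in T,\ p(s'\mid s,a,b)>0\}\Big).
\end{equation}
The map $\Gamma$ is a monotone contraction of $I^S$, and all moves of $T$ respect $e$ exactly when $e\le\Gamma e$.
In that case the iterates $\Gamma^ke$ increase to the unique fixed point of $\Gamma$, which is therefore $e_T$.
It is the unique optimum of the linear program that maximizes $\sum_s e(s)$ over the potentials respected by $T$.
\end{proof}

Our main theorem says that one of these finitely many lower bounds is exact at all states at once.

\begin{theorem}[Exact Reduction]\label{thm:main}
For every SGA and every $\gamma\in[0,1)$, the payoff $P_\gamma$ is determined, and there is a set $T$ of moves such that
\[
\Val(P_\gamma,s)=\Val(L_{e_T},s)=\max_{e:S\to I}\Val(L_e,s)\qquad\text{for every }s\in S.
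\]
For every $\eps>0$, Max has a stationary strategy that is $\eps$-optimal for both $P_\gamma$ and $L_{e_T}$.
\end{theorem}

We first define local certificates for what Max can guarantee.
We then show that Min can hold him to the supremum of the certified guarantees.

\subsection{Certificates for Max}

\begin{definition}[Certificates]
A \emph{certificate} is a triple $(X,e,\chi)$, where $X,e:S\to I$ satisfy $X\le e$ and $\chi=(\chi_s)_{s\in S}$ is a stationary strategy of Max, such that for all $s\in S$ and $a\in A_\Min(s)$:
\begin{itemize}
\item $X(s,a,\chi_s)\ge X(s)$;
\item if equality holds, then $(s,a,b)$ respects $e$ for every $b\in\supp(\chi_s)$.
\end{itemize}
We then call $X$ \emph{certified}.
Let $v$ be the pointwise supremum of the certified vectors.
\end{definition}

The constant vector $\bot$ is certified, with $e=\bot$ and any $\chi$. Hence $v$ takes values in $I$.

\begin{lemma}\label{lem:sound}
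Let $(X,e,\chi)$ be a certificate, and let $\nu$ be any strategy of Min.
Almost surely, from some time on, $X(s_n)$ equals a constant $X_\infty$ and all moves respect $e$.
Moreover, $\E_s^{\nu,\chi}(L_e)\ge\E_s^{\nu,\chi}(X_\infty)\ge X(s)$.
\end{lemma}
\begin{proof}
Given the history and $a_n$, the expected increment of $X(s_n)$ is $X(s_n,a_n,\chi_{s_n})-X(s_n)\ge0$.
Thus $X(s_n)$ is a submartingale with finitely many values.
It is almost surely eventually constant, and $\E(X_\infty)\ge X(s)$.
The sum of the conditional increments has expectation at most $\top-\bot$, and these increments take finitely many values.
So almost surely only finitely many of them are positive.
All later moves respect $e$, which gives $L_e=\liminf_n e(s_n)\ge X_\infty$.
\end{proof}

\begin{lemma}\label{lem:max}
The maximum of two certified vectors is certified.
Hence, for every $\eta>0$, some certified vector $X$ satisfies $X\ge v-\eta$.
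\end{lemma}
\begin{proof}
Let $(X_i,e_i,\chi^i)$, for $i=1,2$, be certificates.
At each state $s$, choose an index $i$ that maximizes $X_i(s)$, breaking ties in favor of the smaller $e_i(s)$.
Let $(X,e,\chi)$ agree at $s$ with the chosen certificate.
For this index and any $a$,
\[
X(s,a,\chi_s)\ge X_i(s,a,\chi^i_s)\ge X_i(s)=X(s).
\]
Suppose that equality holds throughout, and let $s'$ be a successor of $(s,a,b)$ with $b\in\supp(\chi_s)$.
Then $X_i(s')=X(s')$, so the choice made at $s'$ gives $e(s')\le e_i(s')$.
Also $e_i(s')\le\gamma e_i(s)+w(s,a,b)$, and $e_i(s)=e(s)$.
So the move respects $e$.
The last assertion follows because $S$ is finite.
\end{proof}

The next definition describes a region where Max can keep the score above $v$, unless Min concedes a strict increase of $v$ in expectation.

\begin{definition}[Footholds]
A \emph{foothold} consists of a nonempty set $U\subseteq S$, a function $f:U\to I$ with $f>v$ on $U$, and mixed actions $(\beta_s)_{s\in U}$ of Max, such that for all $s\in U$ and $a\in A_\Min(s)$:
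\begin{itemize}
\item $v(s,a,\beta_s)\ge v(s)$;
\item if equality holds, then for every $b\in\supp(\beta_s)$, every successor $s'$ of $(s,a,b)$ lies in $U$ and satisfies $f(s')\le\gamma f(s)+w(s,a,b)$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:foothold}
There is no foothold.
\end{lemma}
\begin{proof}
Suppose that $(U,f,\beta)$ is one.
Choose $\eta>0$ such that $v+\eta\le f$ on $U$, and such that $2\eta$ is less than every positive difference $v(s,a,\beta_s)-v(s)$ with $s\in U$.
By Lemma~\ref{lem:max}, there is a certificate $(X,e,\chi)$ with $X\ge v-\eta$.
Define
\[
(X',e',\chi')=\begin{cases}(v+\eta,\,f,\,\beta)&\text{on }U,\\ (X,\,e,\,\chi)&\text{outside }U.\end{cases}
\]
Then $v-\eta\le X\le X'\le e'\le\top$, and $X'>X$ on $U$.
We check that this triple is a certificate.
\begin{itemize}
\item Let $s\in U$ and $v(s,a,\beta_s)>v(s)$.
Then $X'(s,a,\beta_s)\ge v(s,a,\beta_s)-\eta>v(s)+\eta=X'(s)$.
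\item Let $s\in U$ and $v(s,a,\beta_s)=v(s)$.
All possible successors lie in $U$.
So $X'(s,a,\beta_s)=X'(s)$, and the moves concerned respect $e'$.
\item Let $s\notin U$.
Then $X'(s,a,\chi_s)\ge X(s,a,\chi_s)\ge X(s)=X'(s)$.
If equality holds throughout, then no possible successor lies in $U$, and the moves concerned respect $e$.
Hence they respect $e'$.
\end{itemize}
Thus $X'$ is certified and exceeds $v$ on $U$, which contradicts the definition of $v$.
\end{proof}

\subsection{A Strategy for Min}

\begin{lemma}\label{lem:phase}
\leavevmode
\begin{enumerate}
\item For every $\delta>0$, there are a strategy $\nu$ of Min and a bounded stopping time $\tau\ge1$ such that, with initial score $z_0=\top$, for all $s$ and $\chi$,
\[
\E_s^{\nu,\chi}\big(\max\{v(s_\tau),z_\tau\}\big)\le v(s)+\delta .
\]
\item For every $s$, the matrix game with entries $v(s,a,b)$ has value $v(s)$.
\end{enumerate}
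\end{lemma}
\begin{proof}
For $Q:S\times I\to I$, let $(\Phi Q)(s,z)$ be the value of the matrix game with entries
\[
\sum_{s'}p(s'\mid s,a,b)\,Q\big(s',\gamma z+w(s,a,b)\big).
\]
Define functions on $S\times I$ by
\[
Y_0=\top,\qquad Q_k(s,z)=\max\big\{v(s),\min\{z,Y_k(s,z)\}\big\},\qquad Y_{k+1}=\Phi Q_k .
\]
The value of a matrix game is monotone and continuous in its entries.
By induction, $Y_k$ and $Q_k$ are continuous and nondecreasing in $z$, and nonincreasing in $k$.
Their limits $Y$ and $Q$ are therefore upper semicontinuous and nondecreasing in $z$.
They satisfy $Y=\Phi Q$ and $Q(s,z)=\max\{v(s),\min\{z,Y(s,z)\}\}$.

\medskip\noindent
\textit{Claim: $Y(s,\top)\le v(s)$ for all $s$.}
\medskip

Suppose instead that $d=\max_s(Y(s,\top)-v(s))$ is positive.
Then $Q(s,z)\le v(s)+d$ everywhere.
The set
\[
K=\{(s,z):Q(s,z)\ge v(s)+d\}
\]
is compact, and it contains $(s,\top)$ whenever $s$ attains $d$.
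Let $U$ be its projection to $S$, and put $f(s)=\min\{z:(s,z)\in K\}$ for $s\in U$.
Since $d>0$, both $f(s)$ and $Y(s,f(s))$ are at least $v(s)+d$.
Let $\beta_s$ be optimal for Max in the matrix game that defines $(\Phi Q)(s,f(s))$.
For every action $a$,
\[
v(s)+d\ \le\ \sum_{b,s'}\beta_s(b)\,p(s'\mid s,a,b)\,Q\big(s',\gamma f(s)+w(s,a,b)\big)\ \le\ v(s,a,\beta_s)+d .
\]
So $v(s,a,\beta_s)\ge v(s)$.
If equality holds, then every pair $(s',\gamma f(s)+w(s,a,b))$ with a positive coefficient in the sum lies in $K$.
This means that $s'\in U$ and $f(s')\le\gamma f(s)+w(s,a,b)$.
We have built a foothold, contrary to Lemma~\ref{lem:foothold}. The claim follows.

\medskip
For the first part, choose $k\ge1$ with $Y_k(s,\top)\le v(s)+\delta$ for all $s$.
At time $n<k$, Min plays optimally in the matrix game that defines $Y_{k-n}(s_n,z_n)$.
Let $\tau$ be the first $n\ge1$ with $z_n\le Y_{k-n}(s_n,z_n)$.
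We have $\tau\le k$, because $Y_0=\top$.
Put $M_n=Y_{k-n}(s_n,z_n)$ for $n<\tau$, and $M_n=\max\{v(s_\tau),z_\tau\}$ for $n\ge\tau$.
The definition of $\tau$ gives $M_n\le Q_{k-n}(s_n,z_n)$ for $1\le n\le\tau$.
By the choice of Min's actions, $M_n$ is thus a supermartingale, and $\E(M_k)\le M_0\le v(s)+\delta$.

For the second part, $Q\ge v$ shows that the matrix game has value at most $(\Phi Q)(s,\top)=Y(s,\top)\le v(s)$.
For any certificate $(X,e,\chi)$, the mixed action $\chi_s$ guarantees $X(s)$ in this matrix game, since $v\ge X$.
So its value is also at least $v(s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose certificates $(X_i,e_i,\chi^i)$ with $X_i\to v$.
After passing to a subsequence, the set $T$ of moves that respect $e_i$ does not depend on $i$.
Since $e_T\ge e_i$, each triple $(X_i,e_T,\chi^i)$ is a certificate.
By Lemma~\ref{lem:sound}, the stationary strategy $\chi^i$ guarantees $X_i$ for $L_{e_T}$.
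By Proposition~\ref{prop:potential}, it does so for $P_\gamma$ too.

Now fix $\eps>0$, and let Min play in phases $j=1,2,\ldots$.
In phase $j$ she starts an auxiliary score at $\top$ and follows Lemma~\ref{lem:phase}, with $\delta=\eps2^{-j}$, until its stopping time.
Let $\rho_j$ be the maximum of the auxiliary score and of $v$ at the end of phase $j$, and put $\rho_0=v(s_0)$.
Phase $j$ starts at a state where $v\le\rho_{j-1}$, so $\E(\rho_j)\le\E(\rho_{j-1})+\eps2^{-j}$ against every strategy of Max.
The auxiliary score is never below the true score, so $P_\gamma\le\liminf_j\rho_j$.
Fatou's lemma gives $\E(P_\gamma)\le v(s_0)+\eps$.

Hence $P_\gamma$ is determined, with value $v$.
Since $L_e\le P_\gamma$, every $L_e$ has value at most $v$, and $L_{e_T}$ has value exactly $v$.
\end{proof}

\begin{remark}
The $\eps$ cannot be dropped.
With weight $1-\gamma$ at an absorbing target and $0$ elsewhere, $P_\gamma$ is the indicator of reaching the target.
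In concurrent reachability games, Max need not have an optimal strategy~\cite{Everett}.
\end{remark}

\section{Turn-Based Past-Discounted Games}

We keep the notation $v=\Val(P_\gamma,\cdot)$.

\begin{definition}
A move $(s,a,b)$ is \emph{neutral} if $v(s,a,b)=v(s)$.
\end{definition}

By the second part of Lemma~\ref{lem:phase}, every state of a turn-based arena has a neutral move.
The other moves increase $v$ in expectation at Min states and decrease it at Max states.

\begin{theorem}[Stationary Determinacy]\label{thm:turn}
Let $G$ be a turn-based SGA and $\gamma\in[0,1)$.
\begin{enumerate}
\item For some set $T$ as in Theorem~\ref{thm:main}, Max has a positional strategy that is optimal for both $P_\gamma$ and $L_{e_T}$.
\item The stationary strategy of Min that picks a neutral move uniformly at random is optimal for $P_\gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
Any certificate $(X,e,\chi)$ can be made positional.
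Let $s$ be a Max state, with $a$ the only action of Min.
If some $b\in\supp(\chi_s)$ has $X(s,a,b)>X(s)$, choose it.
Otherwise every $b$ in the support has $X(s,a,b)=X(s)$ and gives a move that respects $e$, and any of them will do.
So the strategies $\chi^i$ in the proof of Theorem~\ref{thm:main} may be taken positional.
One of them occurs for infinitely many $i$, and it guarantees $v$ for both payoffs.

For the second part, fix $\delta>0$ and let $K_0=\{(s,z)\in S\times I:z\ge v(s)+\delta\}$.
Say that a move $(s,a,b)$ \emph{sends $z$ into $K$} if $(s',\gamma z+w(s,a,b))\in K$ for all its successors $s'$.
Let $K_{k+1}$ consist of the pairs $(s,z)\in K_0$ such that
\begin{itemize}
\item $s$ is a Min state and every neutral move at $s$ sends $z$ into $K_k$, or
\item $s$ is a Max state and some neutral move at $s$ sends $z$ into $K_k$.
\end{itemize}
These sets are compact and decreasing.
As there are finitely many moves, each pair in their intersection $K$ satisfies the same condition with $K$ in place of $K_k$.

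Suppose that $K$ is nonempty.
Let $U$ be its projection, and put $f(s)=\min\{z:(s,z)\in K\}$.
At a Max state of $U$, let $\beta_s$ select a neutral move that sends $f(s)$ into $K$. At a Min state, let it be Max's only action.
Non-neutral moves of Min strictly increase $v$ in expectation, so $(U,f,\beta)$ is a foothold.
By Lemma~\ref{lem:foothold}, $K$ is therefore empty.
By compactness, $K_k=\emptyset$ for some $k\ge1$.

Let Min play the stated strategy, and let $\alpha$ be the least positive transition probability divided by $\max_s|A_\Min(s)|$.
Call a time $n$ \emph{marked} if $z_n<v(s_n)+\delta$ or if the move at time $n$ is not neutral.
Suppose that $(s_n,z_n)\in K_0\setminus K_i$.
At a Min state some neutral move can lead out of $K_{i-1}$, and at a Max state every neutral move can.
So, whatever Max does, with conditional probability at least $\alpha$ either $n$ is marked or $(s_{n+1},z_{n+1})\notin K_{i-1}$.
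By induction, after any history, one of the times $n,\ldots,n+k$ is marked with probability at least $\alpha^k$.
Almost surely, then, infinitely many times are marked.

The process $v(s_n)$ is a bounded supermartingale.
Its expected drop at a non-neutral move is bounded away from zero, so almost surely there are only finitely many such moves.
Hence $z_n<v(s_n)+\delta$ infinitely often, and $P_\gamma\le\lim_n v(s_n)+\delta$ almost surely.
Taking expectations gives $\E(P_\gamma)\le v(s_0)+\delta$.
The strategy does not depend on $\delta$, so it is optimal.
\end{proof}

\begin{remark}
Theorem~\ref{thm:turn} contradicts the assertion, made in Theorem~4 of~\cite{DT} and its proof, that stationary determinacy fails even on one-player deterministic arenas.
That proof treats a mixed stationary strategy as a lottery over positional strategies.
A stationary strategy draws afresh at each visit, and the example in the introduction shows that this matters.
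The observation of~\cite{DT} that \emph{pure} optimal strategies of Min may need unbounded memory remains correct.
\end{remark}

\section{Complexity of Past-Discounted Games}

In this section, the probabilities, the weights, $\gamma$ and the threshold $t$ are rational numbers written in binary.

\begin{theorem}[Complexity]\label{thm:complexity}
For the payoff $P_\gamma$:
\begin{enumerate}
\item on concurrent arenas, the values are algebraic and the threshold problem is in $\exists\R$;
\item on turn-based arenas, the values are rational and the threshold problem is in \textnormal{NP};
\item for every fixed rational $\gamma\in(0,1)$, the threshold problem is \textnormal{NP}-hard on deterministic turn-based arenas, and on stochastic one-player arenas controlled by Max;
\item the threshold problem is in \textnormal{PTIME} on stochastic one-player arenas controlled by Min, and on deterministic one-player arenas controlled by Max.
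\end{enumerate}
\end{theorem}
\begin{proof}
Being a certificate is a Boolean combination of polynomially many inequalities of degree at most two in the numbers $X(s)$, $e(s)$ and $\chi_s(b)$.
So there is an existential formula $\psi(y)$ of polynomial size which says that some certificate has $X(s)>t+y$.
It defines the interval $(-\infty,v(s)-t)$.
Eliminating one block of quantifiers from such a formula gives integer polynomials in $y$ whose coefficients have at most $2^m$ bits, where $m$ is a fixed polynomial in the input size~\cite[Theorem~14.16]{BPR}.
The endpoint $v(s)-t$ is a root of one of these polynomials that is not identically zero.
So it is algebraic, and by Cauchy's bound it is either zero or larger than $\theta=2^{-2^{m+1}}$ in absolute value.
Thus $v(s)\ge t$ if and only if $\psi(-\theta)$ holds.
Since $\theta$ is obtained from $\frac12$ by $m+1$ squarings, this is an existential sentence of polynomial size.

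On a turn-based arena, guess a set $T$ and a positional strategy of Max.
Compute $e_T$, and solve the remaining one-player game with payoff $L_{e_T}$ by Theorem~\ref{thm:known}.
The result is rational and never exceeds $v(s)$. By Theorem~\ref{thm:turn}, it equals $v(s)$ for some guess.

The third part follows from Lemma~\ref{lem:hard}, and the fourth is Lemma~\ref{lem:easy}.
\end{proof}

\begin{lemma}\label{lem:hard}
Fix a rational $\gamma\in(0,1)$.
From a CNF formula $\varphi$ with $n$ variables, one can construct in polynomial time a deterministic turn-based arena with a state $r$ such that $\Val(P_\gamma,r)\ge0$ if $\varphi$ is satisfiable, and $\Val(P_\gamma,r)\le-\gamma^{2n+3}$ otherwise.
The same holds with a stochastic one-player arena controlled by Max.
\end{lemma}
\begin{proof}
For each clause, Max will commit to a number that encodes an assignment satisfying it.
Min can \emph{write} any of these numbers into the score and then \emph{read} the score against any other.
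Max keeps the payoff nonnegative only if all the numbers agree.

\paragraph{Construction.}
We may assume that $\varphi$ has at least one clause and no empty clause. Put
\[
D=2n+3,\qquad \kappa=\gamma^{-D},\qquad N=\Big\lceil\frac{\kappa^2}{\kappa-1}\Big\rceil+1,\qquad h_j=N^{j-1},\qquad H_j=\sum_{1\le i<j}h_i .
\]
For $j\le n+1$, these numbers have $O(n^2)$ bits.
Since $H_j=(h_j-1)/(N-1)$,
\begin{equation}\label{eq:scale}
\frac{\kappa^2}{\kappa-1}\,H_j\le h_j-1 .
\end{equation}

At $r$, Min picks a clause. Max then picks one of its literals and moves to the entry state of that literal's \emph{ladder}.
Each ladder has its own Min states $W_j$ and $R_j$ for the levels $j=1,\ldots,n$.
From the entry state, Min moves to $W_1$ or $R_1$.
All ladders share the end states $W_{n+1}=r$ and $R_{n+1}=r'$.

From each of $W_j$ and $R_j$, Min moves either to a \emph{pass} state, which has one outgoing edge, or to an \emph{ask} state, where Max answers $0$ or $1$.
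So each level of a ladder has two pass states and two ask states.
The edges leaving them have the following targets and \emph{nominal weights}.
\[
\begin{array}{c|c|c|c}
 &\text{pass}&\text{answer }0&\text{answer }1\\\hline
\text{from }W_j& W_{j+1},\ \ (\kappa-1)h_j & W_{j+1},\ \ 0 & R_{j+1},\ \ -h_j\\
\text{from }R_j& R_{j+1},\ \ 0 & W_{j+1},\ \ \kappa H_j & R_{j+1},\ \ -h_j
\end{array}
\]
At level $j$, the ladder of $x_j$ allows only answer $1$, and the ladder of $\neg x_j$ allows only answer $0$.
The actual weight of an edge in the table is its nominal weight times $\gamma^{2j+3}$.
The state $r'$ has a single edge, to $r$, of weight $H_{n+1}$.
All other edges have weight $0$.

An edge of the table at level $j$ is the $(2j+3)$-th step after $r$.
So if the score at $r$ is $z$, then the score $i\le D$ steps later is $\gamma^iy$, where $y$ is $z$ plus the nominal weights collected so far.
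After $D$ steps the play is at $r$ or $r'$, with score $y/\kappa$.

\paragraph{Satisfiable formulas.}
Let $\sigma\in\{0,1\}^n$ satisfy $\varphi$.
Max picks true literals and answers $\sigma_j$ at level $j$.
Put $q_j=\sum_{i<j}\sigma_ih_i$ and $q=q_{n+1}$.
We claim that if the score at $r$ is at least $q$, then
\[
y\ge q+(\kappa-1)q_j\ \text{ at }W_j,\qquad y\ge q-q_j\ \text{ at }R_j .
\]
This holds for $j=1$, and passing preserves it.
If $\sigma_j=1$, the answer leads from either state to $R_{j+1}$ with $y\ge q-q_j-h_j=q-q_{j+1}$.
If $\sigma_j=0$, the answer from $W_j$ leaves $y$ unchanged.
The answer from $R_j$ then leads to $W_{j+1}$ with $y\ge q-q_j+\kappa H_j\ge q+(\kappa-1)q_j$, as $q_j\le H_j$.
This proves the claim.

The play therefore either returns to $r$ with score at least $q$, or reaches $r'$ with score at least $0$ and then $r$ with score at least $H_{n+1}\ge q$.
With $z_0=q$, all scores are nonnegative.
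The payoff does not depend on $z_0$, so $P_\gamma\ge0$.

\paragraph{Unsatisfiable formulas.}
By Theorem~\ref{thm:turn}, it suffices to defeat a positional strategy $\chi$ of Max.
Call a ladder \emph{selected} if $\chi$ picks it at some clause.
For a selected ladder $\lambda$, consider the paths through it that are consistent with $\chi$.
Let $\omega_\lambda$ be the least nominal weight of such a path ending at $r$, and let $-\theta_\lambda$ be the least nominal weight of one ending at $r'$.
We show that there are selected ladders $\lambda$ and $\mu$, possibly equal, with
\begin{equation}\label{eq:gap}
\frac{\omega_\lambda}{\kappa-1}-\theta_\mu\le-1 .
\end{equation}
Call level $j$ of a ladder \emph{coherent} if $\chi$ gives the same answer $\sigma_j$ at its two ask states.
At such a level, by passing or asking, Min can go from $W_j$ to $W_{j+1}$ with nominal weight $(\kappa-1)\sigma_jh_j$.
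She can also go from $R_j$ to $R_{j+1}$ with nominal weight $-\sigma_jh_j$.

Suppose that a selected ladder $\lambda$ has an incoherent level. Let $j$ be the last one, and put $g=\sum_{i>j}\sigma_ih_i$.
By passing, Min can reach $W_j$ with nominal weight $(\kappa-1)H_j$, or $R_j$ with nominal weight $0$.
Through the ask state that answers $0$, she reaches $W_{j+1}$ with total at most $\kappa H_j$.
Through the other, she reaches $R_{j+1}$ with total at most $\kappa H_j-h_j$.
Hence
\[
\omega_\lambda\le\kappa H_j+(\kappa-1)g,\qquad \theta_\lambda\ge h_j-\kappa H_j+g .
\]
By~\eqref{eq:scale}, inequality~\eqref{eq:gap} holds with $\mu=\lambda$.

Otherwise each selected ladder $\lambda$ defines an assignment $\sigma^\lambda$ that satisfies its literal.
With $q^\lambda=\sum_j\sigma_j^\lambda h_j$, we have $\omega_\lambda\le(\kappa-1)q^\lambda$ and $\theta_\lambda\ge q^\lambda$.
These assignments are not all equal, since $\varphi$ is unsatisfiable.
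So $q^\lambda\le q^\mu-1$ for some $\lambda$ and $\mu$, and~\eqref{eq:gap} holds again.

For $k=1,2,\ldots$, let Min take the path attaining $\omega_\lambda$ exactly $k$ times, and then the path attaining $-\theta_\mu$ once.
The first path acts on the score at $r$ by the contraction $z\mapsto(z+\omega_\lambda)/\kappa$, whose fixed point is $\omega_\lambda/(\kappa-1)$.
Scores are bounded, so the scores at $r'$ converge to $(\omega_\lambda/(\kappa-1)-\theta_\mu)/\kappa\le-\gamma^D$.

\paragraph{One-player arenas.}
Every play visits $r$, so all states have the same value and all moves are neutral.
By Theorem~\ref{thm:turn}, it is optimal for Min to choose uniformly at random.
Wherever she has a choice, all edges have weight $0$.
Each such choice can thus be replaced by a single move with a uniformly random successor, without changing the value.
\end{proof}

\begin{lemma}\label{lem:easy}
The threshold problem for $P_\gamma$ is in \textnormal{PTIME} on one-player arenas controlled by Min, and on deterministic one-player arenas controlled by Max.
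\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:easy}.
\end{proof}

Given a set $T$ as in Theorem~\ref{thm:main}, the third part of Theorem~\ref{thm:known} would separate the two cases of Lemma~\ref{lem:hard} in polynomial time.
So such a set cannot be found in polynomial time unless $\mathrm{PTIME}=\mathrm{NP}$.

\section{Games with Slowly Fading Memory}

\begin{definition}
The \emph{lower Banach limit} of the weights of a play is
\begin{equation*}
B=\sup_{\ell\ge1}\ \liminf_{n\to\infty}\ \frac1\ell\sum_{k=n}^{n+\ell-1}w_k .\tag{Lower Banach Payoff}
\end{equation*}
\end{definition}

This is not the mean payoff.
For independent fair coin tosses with weights $0$ and $1$, almost surely the mean payoff is $\frac12$ and $B=0$.
The Tauberian theorem of~\cite{DT} concerns averages of the scores for a fixed $\gamma$.
Here we keep the payoff $P_\gamma$ and let $\gamma$ itself tend to $1$.
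Write $\Delta=\max w-\min w$.

\begin{theorem}[Tauberian Theorem]\label{thm:tauber}
On every SGA, the payoff $B$ is determined, and Max has $\eps$-optimal stationary strategies for it for every $\eps>0$.
For all $s\in S$ and $\gamma\in[0,1)$,
\[
0\ \le\ \Val(B,s)-(1-\gamma)\Val(P_\gamma,s)\ \le\ \frac{|S|-1}{2}\,(1-\gamma)\,\Delta .
\]
For each number of states $|S|\ge2$, the constant $\frac{|S|-1}{2}$ cannot be lowered.
\end{theorem}
\begin{proof}
Write $v_\gamma=\Val(P_\gamma,\cdot)$ and $C=(|S|-1)\Delta/2$, and let $u=\sup_\gamma(1-\gamma)v_\gamma$ pointwise.
The \emph{$c$-excess} of a finite sequence of weights is $\sum_k(w_k-c)$.
Suppose that every segment of a play from time $m$ on has $c$-excess at least $-C'$.
For $n>m$, the sum $\sum_{k=m}^{n-1}\gamma^{n-1-k}(w_k-c)$ is a convex combination of the sums $\sum_{k=i}^{n-1}(w_k-c)$ with $m\le i<n$.
Hence
\begin{equation}\label{eq:abel}
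z_n-\frac{c}{1-\gamma}\ \ge\ \gamma^{n-m}\Big(z_m-\frac{c}{1-\gamma}\Big)-C' .
\end{equation}

\paragraph{Comparing two discount factors.}
Let $(X,e,\chi)$ be a certificate for a discount factor $\gamma'$, and let Max play $\chi$.
Consider a play that satisfies the conclusion of Lemma~\ref{lem:sound}, and put $c=(1-\gamma')X_\infty\in[\min w,\max w]$.
The transitions $(s,a,b,s')$ taken infinitely often form a strongly connected multigraph, in which the play eventually stays.
Each of its edges satisfies $w(s,a,b)\ge e(s')-\gamma'e(s)$, and $e\ge X_\infty$ at its states.
Summing shows that every closed walk in it has nonnegative $c$-excess.

Take any walk in this graph.
Deleting cycles leaves at most $|S|-1$ edges, so its $c$-excess is at least $-(|S|-1)(c-\min w)$.
The walk can also be closed with at most $|S|-1$ further edges, so its $c$-excess is at least $-(|S|-1)(\max w-c)$.
The average of these two bounds is $-C$.
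By~\eqref{eq:abel}, the play satisfies $(1-\gamma)P_\gamma\ge c-(1-\gamma)C$ for every $\gamma$.
Taking expectations gives $(1-\gamma)v_\gamma\ge(1-\gamma')X-(1-\gamma)C$.
Taking the supremum over $X$ and $\gamma'$, we obtain
\begin{equation}\label{eq:rate}
0\le u-(1-\gamma)v_\gamma\le(1-\gamma)C .
\end{equation}
It remains to show that $u$ is the value for $B$.

\paragraph{Max secures $u$.}
On every play,
\[
\sum_{k=n}^{n+\ell-1}w_k=(1-\gamma)\sum_{k=n}^{n+\ell-1}z_k+z_{n+\ell}-z_n .
\]
Scores are bounded, so $B\ge(1-\gamma)P_\gamma$.
By~\eqref{eq:rate} and Theorem~\ref{thm:main}, with $\gamma$ close to $1$, Max has a stationary strategy that guarantees $u-\eps$ for $B$.

\paragraph{Min secures $u$.}
Choose $\gamma_j\uparrow1$ with $(1-\gamma_j)C\le\eps2^{-j}$.
Min plays in phases as in the proof of Theorem~\ref{thm:main}.
In phase $j$ she uses Lemma~\ref{lem:phase} for the factor $\gamma_j$, with $\delta=\eps2^{-j}$ and an auxiliary score that starts at $\max w/(1-\gamma_j)$.
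If this phase ends at a state $s'$ with auxiliary score $z$, put $\rho_j=\max\{u(s'),(1-\gamma_j)z\}$. Put also $\rho_0=u(s_0)$.
By~\eqref{eq:rate},
\[
\rho_j\le(1-\gamma_j)\max\{v_{\gamma_j}(s'),z\}+\eps2^{-j}.
\]
The phase starts at a state where $(1-\gamma_j)v_{\gamma_j}\le u\le\rho_{j-1}$.
So Lemma~\ref{lem:phase} gives $\E(\rho_j)\le\E(\rho_{j-1})+2\eps2^{-j}$.

Fix a play and a number $c<B$.
For some $\ell$, all sufficiently late segments of length $\ell$ have nonnegative $c$-excess.
Then all sufficiently late segments have $c$-excess at least $-\ell\Delta$.
As $c\le\max w$, inequality~\eqref{eq:abel}, applied to the auxiliary score, gives $\rho_j\ge c-(1-\gamma_j)\ell\Delta$ for all large $j$.
Hence $B\le\liminf_j\rho_j$, and Fatou's lemma gives $\E(B)\le u(s_0)+2\eps$.

\paragraph{The constant is optimal.}
Let Min control states $1,\ldots,n$.
For $i<n$ there is an edge $i\to i+1$ of weight $0$ and an edge $i+1\to i$ of weight $1$. State $1$ also has a loop of weight $\frac12$.
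Every segment has $\frac12$-excess at most $(n-1)/2$ in absolute value, so $B=\frac12$ on every play.
Min can take longer and longer runs of loops, each followed by a walk to $n$ and back.
This gives $(1-\gamma)P_\gamma\le\gamma^{n-1}/2$.
The difference in the theorem is thus at least $(1-\gamma^{n-1})/2$, which is asymptotic to $(n-1)(1-\gamma)/2$ as $\gamma\uparrow1$.
\end{proof}

\begin{corollary}[Approximation]\label{cor:approx}
Given a concurrent SGA with rational data and weights in $[0,1]$, a rational $\gamma\in[0,1)$ in binary, and a rational $\eps\in(0,1)$, one can compute $(1-\gamma)\Val(P_\gamma,s)$ and $\Val(B,s)$ within $\eps$ in time polynomial in the input size and $1/\eps$.
\end{corollary}
\begin{proof}
Put $\gamma_0=1-\eps/|S|$.
By Theorem~\ref{thm:tauber}, the normalized value at $\gamma_0$ is within $\eps/2$ of $\Val(B,s)$, and within $\eps/2$ of the normalized value at every $\gamma>\gamma_0$.
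So it suffices to achieve error $\eps/2$ when $\gamma\le\gamma_0$.

Start from $\hat z_0=z_0=0$, and let $\hat z_{n+1}$ be $\gamma\hat z_n+w_n$ rounded down to a multiple of $\eps/4$.
By induction, $0\le(1-\gamma)(z_n-\hat z_n)\le\eps/4$.
The rounded score lies in $[0,|S|/\eps]$, so it takes at most $1+4|S|/\eps^2$ values.
Form the liminf game on the pairs $(s,\hat z)$, with weights $(1-\gamma)\hat z$.
Since $\hat z_n$ is a function of the history, the strategies of the two games correspond.
The value at $(s,0)$ is therefore within $\eps/4$ of $(1-\gamma)\Val(P_\gamma,s)$.
Approximate it within $\eps/4$ by Theorem~\ref{thm:known}.
\end{proof}

For $P_\gamma$, Lemma~\ref{lem:hard} and a rescaling of the weights show that $1/\eps$ cannot be replaced by $\log(1/\eps)$ unless $\mathrm{PTIME}=\mathrm{NP}$.

\section{Conclusion}

Past-discounted games on finite arenas have an exact finite description, although their scores range over an infinite set.
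The payoff and its first reduction to liminf games are due to Dohmen and Trivedi~\cite{DT}, building on the finite past-discounted sums of Alur et al.~\cite{Alur}.

Several ingredients of our proofs have a history.
For $\gamma=0$, the existence of $\eps$-optimal stationary strategies for Max is a theorem of Secchi~\cite{Secchi}; see also Bordais, Bouyer and Le Roux~\cite{BBL} for co-B\"uchi games.
Our certificates adapt the strict one-step inequalities of Everett~\cite{Everett}, and Min's phases follow the operator method of Maitra and Sudderth~\cite{MS}.
Keeping only the least safe score of each state is the idea behind energy progress measures~\cite{Brim} and behind positionality proofs by monotone automata and graphs~\cite{Kop,Ohlmann}.
Lemmas~\ref{lem:foothold} and~\ref{lem:phase} combine these ideas so that a single potential accounts for the expected payoff from every state of a concurrent game.
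Replacing memory by randomness is known for $\omega$-regular games~\cite{CdAH}.

Asadi and Chatterjee~\cite{AC} place the threshold problem for concurrent mean-payoff games in $\exists\R\cap\text{co-}\exists\R$.
Asadi, Chatterjee, Ibsen-Jensen and Totzke~\cite{ACIT} approximate discounted, mean-payoff and liminf values in time polynomial in the number of bits requested.
Lemma~\ref{lem:hard} shows that past-discounting differs from all three payoffs in this respect, unless $\mathrm{PTIME}=\mathrm{NP}$.
The payoff $B$ is closely related to the bounded window mean payoff, whose expectation has been studied on one-player arenas~\cite{BGR} and turn-based arenas~\cite{DGG}.

Two questions remain open here.
One is the gap between NP-hardness and $\exists\R$ on concurrent arenas.
The other is whether the threshold problem stays NP-hard when $\gamma$ is fixed and the weights are integers written in unary.

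\appendix

\section{Proof of Lemma~\ref{lem:easy}}\label{app:easy}

\paragraph{Arenas controlled by Min.}
An \emph{end component} is a nonempty set of moves whose transitions form a strongly connected graph, and in which every successor is the source of one of the moves.
We use three standard facts~\cite{dA}.
The maximal end components have disjoint sets of states.
They are computable in polynomial time.
Under any strategy, the moves taken infinitely often almost surely form an end component.

Let $T$ be the union of the maximal end components, and put $e=e_T$.
For a maximal end component $C$, let $t_C$ be the minimum of $e$ on its states.
A play that eventually uses only moves of $C$ has $L_e\ge t_C$.

Every state $s'$ of $C$ is entered by some move of $T$, and all such moves belong to $C$.
The terms in~\eqref{eq:gamma} are at most $\top$, so one of these moves satisfies $e(s')=\gamma e(s)+w(s,a,b)$.
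Follow such moves backwards from a state where $e=t_C$.
For every $k$, this gives a path of length $k$ in $C$ after which the score is at most $t_C+\gamma^k(\top-\bot)$, whatever it was before.
If Min plays uniformly among the moves of $C$, each of these paths almost surely occurs infinitely often.
So $P_\gamma\le t_C$ almost surely.

Let $\nu$ be any strategy, and let $C_\infty$ be the random maximal end component in which its play settles.
Let $\nu_n$ follow $\nu$ for $n$ steps and then, if the current state belongs to a maximal end component, play uniformly in that component.
By bounded convergence,
\[
\limsup_{n\to\infty}\E_s^{\nu_n}(P_\gamma)\le\E_s^{\nu}(t_{C_\infty})\le\E_s^\nu(L_e).
\]
Together with Proposition~\ref{prop:potential}, this gives $\Val(P_\gamma,s)=\Val(L_e,s)$.
The right-hand side is computable in polynomial time, by Proposition~\ref{prop:potential} and Theorem~\ref{thm:known}.

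\paragraph{Deterministic arenas controlled by Max.}
View the arena as a weighted graph.
On a simple cycle there are unique numbers $y(s)$ such that $y(s')=\gamma y(s)+w$ for each of its edges $s\to s'$ of weight $w$.
A play that eventually repeats this cycle has payoff $\min y$.
Call the cycle \emph{good} if $\min y\ge t$.
By Theorem~\ref{thm:turn}, the value is at least $t$ exactly when a good cycle is reachable.

Start with the set $U$ of reachable states, and repeat the following step until $U$ is empty or no longer changes.
If some state of $U$ has no incoming edge from $U$, delete it.
Otherwise compute, by linear programming, the unique solution of the contracting system
\[
F(s')=\max\{\gamma F(s)+w:\ s\in U,\ s\to s'\text{ is an edge of weight }w\}\qquad(s'\in U),
\]
and delete all states with $F<t$.
There are at most $|S|+1$ steps.

Along a cycle inside $U$, we have $F(s')-y(s')\ge\gamma(F(s)-y(s))$ on every edge, which forces $F\ge y$.
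So no state of a reachable good cycle is ever deleted.
Conversely, if the final set $U$ is nonempty, then following maximizing edges backwards produces a simple cycle on which $y=F\ge t$.
Hence the value is at least $t$ if and only if the final set $U$ is nonempty. \qed

\end{document}
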